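# Forward–Backward Splitting Methods Converge in Norm for Box-Constrained Deblurring of Almost Everywhere Continuous Images with Any Compactly Supported Blur

Claude

*Autonomous unpublished manuscript*

**Abstract** In general Hilbert spaces, forward–backward splitting methods converge only weakly. We show that they converge in norm for least-squares deblurring with box constraints, provided that the solution is continuous almost everywhere. The image lives on a bounded domain and its whole convolution with the blur is observed. The blur may be any nonzero compactly supported finite measure, with no condition on the zeros or the decay of its Fourier transform. Gaussian, Airy and Moffat kernels are also covered. The result holds for the projected Landweber method, for Tseng's method and its relaxed, inertial and self-adaptive versions under the usual parameter conditions, and for FISTA with the Chambolle–Dossal parameters. The main tool is a new inequality, valid for every compactly supported kernel $k$ and every $\phi$ supported in a fixed ball: multiplying $\phi$ by a coordinate function increases the bound on $\|k*\phi\|$ by at most a logarithmic factor.

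**Keywords** Variational inclusion · Forward–backward splitting method · Inertial method · Strong convergence · Image deblurring

**Mathematics Subject Classification** 47J25 · 65J20 · 65K15

## 1 Introduction

Let $\mathscr A$ be a maximally monotone operator on a real Hilbert space $\mathscr H$, and let $\mathscr B$ be monotone and Lipschitz continuous. We study the *variational inclusion*

$$\text{Find } p\in\mathscr H \text{ such that } 0\in(\mathscr A+\mathscr B)(p). \tag{VI}$$

Write $J_{\lambda\mathscr A}=(I+\lambda\mathscr A)^{-1}$. Two standard methods are the *forward–backward splitting method*

$$x_{n+1}=J_{\lambda\mathscr A}(x_n-\lambda\mathscr B(x_n)) \tag{FBSM}$$

and Tseng's *modified forward–backward splitting method* [23]

$$y_n=J_{\lambda\mathscr A}(x_n-\lambda\mathscr B(x_n)),\qquad x_{n+1}=y_n+\lambda(\mathscr B(x_n)-\mathscr B(y_n)). \tag{MFBSM}$$

Cholamjiak, Hieu and Cho [10] introduced relaxed and inertial versions of (MFBSM) with self-adaptive step-sizes. They proved weak convergence, and linear convergence of the relaxed version when $\mathscr B$ is strongly monotone. They then applied their methods to motion deblurring with grey values confined to an interval, and measured the result by the norm of the error.

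Their theorems do not explain this use. In the continuous model an integrable blur is a compact operator, so strong monotonicity fails. Weak convergence allows the iterates to carry finer and finer oscillations of fixed amplitude. On a fixed pixel grid weak and norm convergence coincide, but this gives no control as the grid is refined. Do the methods converge in norm on the deblurring problem?

The question is old. With a constraint, (FBSM) is the projected Landweber method, long used in deconvolution [21]. Eicke [15] proved its weak convergence. His norm convergence result needs a compactness hypothesis that excludes compact blurs; see the survey [11]. No general theorem is possible: Hundal's example [17] shows that (FBSM) can fail to converge in norm, and Bauschke and Tung [4] recently showed the same for FISTA. Positive results need extra structure, such as uniform convexity [13], an even objective [8], a sparsity penalty in a sequence space [14], or finitely many measurements together with order conditions [6]. Anchored, hybrid and dual schemes converge strongly [12, 15], but they are different algorithms. To our knowledge, no published result gives norm convergence of the unmodified methods for a Gaussian blur of a general piecewise constant image with intermediate grey values.

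We use the following model. Let $\Omega\subset\mathbb R^d$ be bounded and open, and let $\mathscr H=L^2(\Omega)$, with functions extended by zero. Let $k\ne0$ be a finite signed measure on $\mathbb R^d$, and define $K:\mathscr H\to L^2(\mathbb R^d)$ by $Kx=k*x$. Let $\gamma$ be convex and continuous on $[0,1]$ and equal to $+\infty$ elsewhere. Given $b\in L^2(\mathbb R^d)$, consider

$$\min_{x\in\mathscr H}\ \Phi(x):=f(x)+g(x),\qquad f(x)=\tfrac12\|Kx-b\|^2,\quad g(x)=\int_\Omega\gamma(x(\xi))\,d\xi. \tag{P}$$

This is (VI) with $\mathscr A=\partial g$ and $\mathscr B=\nabla f$. The choice $\gamma=0$ on $[0,1]$, which we call the *pure box constraint*, is the continuous form of the deblurring model in [10]. The choice $\gamma(t)=ct$ on $[0,1]$ adds an $L^1$ penalty. Throughout, the blur satisfies one of two conditions:

**(K1)** For some $c>0$, $|k|(\{|\xi|>r\})\le\exp(-c\log^2r)$ for all large $r$.

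**(K2)** $k\in L^1(\mathbb R^d)$ and $|\hat k(\omega)|$ is a nonincreasing function of $|\omega|$.

Condition (K1) holds for Gaussians and for *every* compactly supported blur, including motion along any bounded path and out-of-focus blur. Condition (K2) covers the heavy-tailed Airy and Moffat kernels.

Problem (P) has a unique solution $p$. Fix any representative of $p$ with values in $[0,1]$, and set

$$D_p=\{\xi\in\Omega:\ 0<p(\xi)<1 \text{ and } p \text{ is discontinuous at } \xi\}.$$

**Main Theorem** *Assume (K1) or (K2). Let $\{x_n\}$ be generated from any starting point by one of the following methods:*

1. *Algorithm 1 below, which contains both algorithms of [10] and (MFBSM) with $0<\lambda<\|K\|^{-2}$;*
2. *(FBSM) with $0<\lambda<2\|K\|^{-2}$;*
3. *FISTA with $0<\lambda\le\|K\|^{-2}$ and the parameters of [9], or with the original parameters of [5] in the case of the pure box constraint and exact data $Kp=b$.*

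*Then $\lim_{n\to\infty}\|x_n-p\|^2\le|D_p|$, the Lebesgue measure of $D_p$. In particular, $x_n\to p$ in norm if $p$ is continuous almost everywhere.*

For exact data and the pure box constraint, $p$ is the true image. So every Riemann integrable image is recovered in norm, however ill-posed the blur. No source condition is needed.

The proof writes an iterate as a vector in the range of $K^*$ plus accumulated subgradients, as in [6]. The subgradients are summable only where $p$ is away from the bounds, so the argument must be localized in space. We localize with polynomials. Theorem 1 shows that this costs very little, and the cost is paid by comparing two distant iterates that are close in norm. A one-sided estimate then allows us to pass from polynomials to cut-off functions. This treatment of a product of weakly convergent factors is in the spirit of compensated compactness [20].

Section 2 collects preliminary facts. Section 3 proves the convolution inequality and a criterion for norm convergence. Sections 4 and 5 verify the criterion for the methods above. Section 6 treats noisy data and pixel grids.

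## 2 Preliminaries

We write $H=K^*K$, and $\|k\|$ for the total variation of $k$. The Fourier transform of functions is normalized to be unitary, and $\hat k(\omega)=\int e^{-\mathrm i\omega\cdot\xi}dk(\xi)$. The letter $C$ denotes constants that may change from line to line.

The set $\mathscr C=\{x\in\mathscr H:0\le x\le1\}$ is weakly compact, so (P) has a solution. The function $\hat k$ is nonzero on an open set and $\hat x$ is analytic for $x\in\mathscr H$. Hence $K$ is injective and the solution $p$ is unique.

Recall that $a\in\mathscr A(y)$ if and only if $a(\xi)\in\partial\gamma(y(\xi))$ almost everywhere [3]. Therefore, for almost every $\xi$, the convex function

$$h(\xi,t)=\gamma(t)-\gamma(p(\xi))+\mathscr B(p)(\xi)\,(t-p(\xi))$$

is nonnegative and vanishes at $t=p(\xi)$. Write $h_y(\xi)=h(\xi,y(\xi))$. Then

$$\Psi(y):=\Phi(y)-\Phi(p)=\tfrac12\|K(y-p)\|^2+\int_\Omega h_y. \tag{1}$$

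Let $U\subset(0,1)$ be the open set of points near which $\gamma$ is affine. For the pure box constraint, $U=(0,1)$. Set

$$\rho(\xi)=\operatorname{dist}(p(\xi),\mathbb R\setminus U),\qquad E=\{\xi\in\Omega:\rho(\xi)>0\}.$$

**Lemma 1** *Let $y,y'\in\mathscr C$ and $v\in\mathscr A(y)+\mathscr B(p)$. Then, almost everywhere,*

$$0\le h_y\le v(y-p),\qquad v(y'-p)\le v(y-p)+h_{y'},\qquad \rho|v|\le v(y-p).$$

*Proof* We have $h(\xi,t)\ge h_y(\xi)+v(\xi)(t-y(\xi))$ for all $t$. Take $t=p(\xi)$, $t=y'(\xi)$ and $t=p(\xi)\pm\rho(\xi)$ in turn. For the last choice, note that $h(\xi,\cdot)$ vanishes on $[p(\xi)-\rho(\xi),p(\xi)+\rho(\xi)]$, being affine and nonnegative there and zero at the midpoint. □

For an entire function $F$ and a fixed radius $\varrho>0$, let

$$M(F)=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log|F(\varrho e^{\mathrm it})|\,dt\Big).$$

This quantity is multiplicative and is at most the quadratic mean of $|F|$ on the circle. Jensen's formula gives $|F(0)|\le M(F)$.

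**Lemma 2** *Let $P$ be a complex polynomial of degree at most $N$. Then*

$$\varrho\,|P'(0)|\le N\,M(P)\qquad\text{and}\qquad |P'(0)|\le(N+1)^4\int_0^1|P(t)|\,dt.$$

*Proof* The first bound is Mahler's inequality [18]. For the second, write $P=\sum_{i\le N}(2i+1)\big(\int_0^1PL_i\big)L_i$, where the $L_i$ are the Legendre polynomials of $[0,1]$. They satisfy $|L_i|\le1$ there and $|L_i'(0)|=i(i+1)$. □

The next fact follows by summation by parts.

**Lemma 3** *Suppose that, for all large $n$, $F_n\ge0$, $c_n\ge0$ and $F_{n+1}\le F_n-c_n$. If $\sum F_n<\infty$, then $F_n=O(1/n)$ and $\sum nc_n<\infty$.*

## 3 A Convolution Inequality and a Criterion for Norm Convergence

A classical proof of Titchmarsh's convolution theorem first shows that $k*\phi=0$ implies $k*(\xi\phi)=0$; see [19]. We need a quantitative form of this step. Let $T_N(w)=\sum_{i\le N}w^i/i!$.

**Theorem 1** *Let $k$ be a finite signed measure supported in $\{|\xi|\le r\}$, and let $\phi\in L^2(\mathbb R^d)$ be supported in $\{|\xi|\le R\}$. Then, for every integer $N\ge1$ and every coordinate $\xi_j$,*

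$$\|k*(\xi_j\phi)\|\le3N(r+R)\Big(\|k*\phi\|+\frac{\|k\|\,\|\phi\|}{(N+1)!}\Big). \tag{2}$$

*Proof* Put $\varrho=1/(r+R)$. For $z\in\mathbb C$ define

$$k_z=e^{-\mathrm iz\xi_j}k,\qquad \phi_z=T_N(-\mathrm iz\xi_j)\,\phi.$$

Fix $\omega\in\mathbb R^d$. The function $F(z)=\widehat{k_z}(\omega)$ is entire, with $F(0)=\hat k(\omega)$. The function $P(z)=\widehat{\phi_z}(\omega)$ is a polynomial of degree at most $N$, with $P'(0)=-\mathrm i\,\widehat{\xi_j\phi}(\omega)$. By Jensen's formula and Lemma 2,

$$|\hat k(\omega)\,\widehat{\xi_j\phi}(\omega)|\le\frac N\varrho M(F)M(P)=\frac N\varrho M(FP).$$

Bound $M(FP)$ by the quadratic mean, square, and integrate over $\omega$. Plancherel's theorem gives

$$\|k*(\xi_j\phi)\|\le\frac N\varrho\max_{|z|=\varrho}\|k_z*\phi_z\|.$$

Now

$$k_z*\phi_z=e^{-\mathrm iz\xi_j}(k*\phi)+k_z*(\phi_z-e^{-\mathrm iz\xi_j}\phi).$$

Let $|z|=\varrho$. The first term has norm at most $e\|k*\phi\|$, because $k*\phi$ is supported in $\{|\xi|\le r+R\}$. For the second term, use $\|k_z\|\le e^{\varrho r}\|k\|$ and $\|\phi_z-e^{-\mathrm iz\xi_j}\phi\|\le e^{\varrho R}\|\phi\|/(N+1)!$. Since $e<3$, we obtain (2). □

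**Lemma 4** *Assume (K1) or (K2). For each real polynomial $P$ on $\mathbb R^d$ there is a constant $C_P$ with the following property. If $\phi\in\mathscr H$, $\|\phi\|\le1$ and $\|K\phi\|\le\delta$, where $0<\delta\le\frac12$, then*

$$\|K(P\phi)\|\le\delta\exp\big(C_P\sqrt{\log(1/\delta)}\big). \tag{3}$$

*Proof* We first take $P=\xi_j$. Let $\Omega\subset\{|\xi|\le R\}$ and $N=\lceil\log_2(1/\delta)\rceil$, so that $1/(N+1)!\le\delta$.

Assume (K1). Take $r=\exp(C\sqrt{\log(1/\delta)})$ with $C$ so large that $|k|(\{|\xi|>r\})\le\delta$. Let $k'$ be the restriction of $k$ to $\{|\xi|\le r\}$. Then $\|k'*\phi\|\le2\delta$, and Theorem 1 yields

$$\|K(\xi_j\phi)\|\le R\delta+3N(r+R)(2+\|k\|)\delta.$$

This implies (3).

Assume (K2). Choose $r_0\in(0,1/R]$ such that $|\hat k|\ge\frac12|\hat k(0)|$ on $\{|\omega|\le2r_0\}$. Define the spherical cap

$$\Sigma_\omega=\{u\in\mathbb R^d:|u|=r_0,\ u\cdot\omega\le-\tfrac12r_0|\omega|\}.$$

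For $u\in\Sigma_\omega$ and $t\in[0,1]$ we have $|\omega+tu|\le|\omega|$ if $|\omega|\ge r_0$, and $|\omega+tu|\le2r_0$ otherwise. In both cases,

$$|\hat k(\omega)|\le2|\hat k(\omega+tu)|.$$

The cap spans $\mathbb R^d$. By rotation invariance, $|a|\le C\int_{\Sigma_\omega}|u\cdot a|\,d\sigma(u)$ for all $a\in\mathbb C^d$, with $C$ independent of $\omega$. Here $\sigma$ is surface measure, or counting measure if $d=1$.

Set $\eta_{t,u}=(T_N(-\mathrm itu\cdot\xi)-e^{-\mathrm itu\cdot\xi})\phi$, so that $\|\eta_{t,u}\|\le3\delta$. The function $t\mapsto\hat\phi(\omega+tu)+\widehat{\eta_{t,u}}(\omega)$ is a polynomial of degree at most $N$, whose derivative at $0$ is $u\cdot\nabla\hat\phi(\omega)$. Lemma 2 therefore gives

$$|\hat k(\omega)\nabla\hat\phi(\omega)|\le CN^4\int_{|u|=r_0}\int_0^1\Big(|(\hat k\hat\phi)(\omega+tu)|+|\widehat{\eta_{t,u}}(\omega)|\Big)\,dt\,d\sigma(u).$$

By Minkowski's inequality, $\|K(\xi_j\phi)\|\le CN^4\delta$. This again implies (3).

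Finally, suppose that (3) holds for a monomial $P$, and let $\delta'\ge\delta$ be its right-hand side. For small $\delta$ we have $\delta'\le\frac12$. Applying the coordinate case to $P\phi/(1+\sup_\Omega|P|)$ and $\delta'$ gives (3) for $\xi_jP$. For $\delta$ bounded away from zero, (3) is trivial. Induction and linearity finish the proof. □

**Theorem 2** *Assume (K1) or (K2). Let $x_n,z_n\in\mathscr H$, $y_n\in\mathscr C$, $r_n\in L^2(\mathbb R^d)$ and $t_n>0$, for $n\ge1$, satisfy the following conditions:*

**(A1)** *$z_{n+1}=z_n-t_nv_n-K^*r_n$ with $v_n\in\mathscr A(y_n)+\mathscr B(p)$;*

**(A2)** *$\|x_n-y_n\|+\|z_n-y_n\|\to0$, and $\lim\|x_n-p\|$ exists;*

**(A3)** *$\sum t_n\langle v_n,y_n-p\rangle<\infty$ and $\sum n\|x_{n+1}-x_n\|^2<\infty$;*

**(A4)** *for some $\nu>0$, $\ \sum_{j<n}t_j=O(n^\nu)$, $\ \sum_{j<n}\|r_j\|=O(n^{\nu/2})$ and $\Psi(y_n)=O(n^{-\nu})$.*

*Then $\lim\|x_n-p\|^2\le|D_p|$.*

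*Proof* Put $e_n=y_n-p$, so that $|e_n|\le1$. Since $\Psi(y_n)\to0$ and the minimizer is unique, $e_n\rightharpoonup0$. The uniform bound then gives

$$\int_\Omega e_n\phi\to0\qquad\text{for every }\phi\in L^1(\Omega). \tag{4}$$

We proceed in five steps. The first is a familiar extreme-point argument; compare [24].

**Claim 1** *$\int_{\Omega\setminus E}e_n^2\to0$.*

*Proof of Claim 1.* For almost every $\xi\notin E$, the function $h(\xi,\cdot)$ is positive at all $t>p(\xi)$ or at all $t<p(\xi)$. Otherwise it would vanish near $p(\xi)$, and $\gamma$ would be affine there. Let $E_+$ be the part of $\Omega\setminus E$ where the first alternative holds.

By (1), $\int h_{y_n}\to0$. So every subsequence has a further subsequence along which $h_{y_n}\to0$ almost everywhere. Along it, $(e_n)_+\to0$ almost everywhere on $E_+$. Bounded convergence and (4) give

$$\int_{E_+}|e_n|=2\int_{E_+}(e_n)_+-\int_{E_+}e_n\to0.$$

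The rest of $\Omega\setminus E$ is treated symmetrically.

**Claim 2** *There are integers $n_i>m_i\ge i$ such that*

$$\|x_{n_i}-x_{m_i}\|\le1/i\qquad\text{and}\qquad\log(n_i/m_i)\ge i\sqrt{\log n_i}.$$

*Proof of Claim 2.* Fix $i$, and put $N_j=3^{i^2j^2}$ and $c=i^2\log3$. Then

$$\log(N_{j+1}/N_j)=c(2j+1)\ge i\sqrt{\log N_{j+1}}.$$

Let $\epsilon_j=\sum_{N_j\le n<N_{j+1}}n\|x_{n+1}-x_n\|^2$. The Cauchy–Schwarz inequality gives

$$\|x_{N_{j+1}}-x_{N_j}\|^2\le\big(1+c(2j+1)\big)\epsilon_j.$$

By (A3), $\sum\epsilon_j<\infty$, and hence $\liminf j\epsilon_j=0$. Take $m_i=N_j$ and $n_i=N_{j+1}$ for a suitable large $j$.

Now set $S_m=\sum_{j<m}r_j$ and $V_m=\sum_{j<m}t_jv_j$. By (A1),

$$W_i:=e_{n_i}\cdot K^*S_{m_i}=e_{n_i}\,(z_1-z_{m_i}-V_{m_i})\in L^1(\Omega). \tag{5}$$

**Claim 3** *$\int_\Omega PW_i\to0$ for every polynomial $P$.*

*Proof of Claim 3.* By (1) and (A4), $\|Ke_n\|\le Cn^{-\nu/2}$. Apply Lemma 4 to $e_n/(1+|\Omega|^{1/2})$. For large $i$, Claim 2 then gives

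$$\Big|\int_\Omega PW_i\Big|=|\langle K(Pe_{n_i}),S_{m_i}\rangle|\le C\Big(\frac{m_i}{n_i}\Big)^{\nu/2}e^{C\sqrt{\log n_i}}\le Ce^{(C-\nu i/2)\sqrt{\log n_i}}.$$

The constants depend on $P$ but not on $i$, so the right-hand side tends to zero.

**Claim 4** *$\int_\Omega\chi W_i\to0$ for every $\chi\in C(\overline\Omega)$.*

*Proof of Claim 4.* By Lemma 1, $v_je_{n_i}\le v_je_j+h_{y_{n_i}}$. Thus (5) gives

$$W_i\ge-|z_1-z_{m_i}|-\sum_{j<m_i}t_jv_je_j-\Big(\sum_{j<m_i}t_j\Big)h_{y_{n_i}}.$$

The three subtracted terms are nonnegative. They are bounded in $L^1(\Omega)$ by (A2), (A3) and (A4), respectively. So the negative parts $(W_i)_-$ are bounded in $L^1(\Omega)$. Claim 3 with $P=1$ shows that

$$\|W_i\|_{L^1}=\int W_i+2\int(W_i)_-$$

is bounded as well. Claim 4 now follows from Claim 3 and the Weierstrass approximation theorem.

**Claim 5** *Let $G\subset E$ be the open set of points near which $\rho$ is bounded below by a positive constant. Then $\int_Ge_{n_i}^2\to0$.*

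*Proof of Claim 5.* Let $\chi$ be continuous with compact support in $G$. Then $\rho\ge\rho_0>0$ on the support of $\chi$. By Lemma 1 and (A3),

$$\sum_jt_j\|\chi v_j\|_{L^1}\le\frac{\|\chi\|_\infty}{\rho_0}\sum_jt_j\langle v_j,e_j\rangle<\infty.$$

Hence $\chi V_m$ converges in $L^1(\Omega)$. Since $|e_n|\le1$, relation (4) gives

$$\int\chi e_{n_i}(z_1-p-V_{m_i})\to0.$$

Combining this with (5) and Claim 4, we obtain $\int\chi e_{n_i}(z_{m_i}-p)\to0$. By (A2) and Claim 2, $\|z_{m_i}-p-e_{n_i}\|\to0$. Therefore $\int\chi e_{n_i}^2\to0$. Exhausting $G$ by compact sets and using $|e_n|\le1$ proves the claim.

Claims 1 and 5 give $\limsup_i\|e_{n_i}\|^2\le|E\setminus G|$. A point of $E$ at which $p$ is continuous belongs to $G$, so $E\setminus G\subset D_p$. By (A2), the whole sequence $\|x_n-p\|$ has the same limit as $\|e_{n_i}\|$. This completes the proof. □

## 4 Inertial Relaxed Forward–Backward Splitting Method

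We treat the two algorithms of [10] together.

---

**Algorithm 1** (Relaxed inertial method with self-adaptive step-sizes)

**Initialization:** Choose $x_{-1},x_0\in\mathscr H$, $\lambda_0>0$, $\alpha\in[0,1)$, $\{\theta_n\}\subset[\underline\theta,\bar\theta]\subset(0,1]$ and $\{\mu_n\}\subset[\underline\mu,\bar\mu]\subset(0,1)$ such that

$$\frac{\alpha(1+\alpha)}{(1-\alpha)^2}<\frac2{\bar\theta(1+\bar\mu)}-1. \tag{6}$$

If $\alpha>0$, take $\theta_n=\bar\theta$ for all $n$.

**Iterative Steps:** For $n\ge0$, compute

$$\begin{aligned}
w_n&=x_n+\alpha(x_n-x_{n-1}),\qquad y_n=J_{\lambda_n\mathscr A}(w_n-\lambda_n\mathscr B(w_n)),\\
x_{n+1}&=(1-\theta_n)w_n+\theta_ny_n+\theta_n\lambda_n(\mathscr B(w_n)-\mathscr B(y_n)),\\
\lambda_{n+1}&=\min\Big\{\lambda_n,\ \frac{\mu_n\|w_n-y_n\|}{\|\mathscr B(w_n)-\mathscr B(y_n)\|}\Big\}.
\end{aligned}$$

The quotient is read as $+\infty$ when its denominator vanishes.

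---

Condition (6) is the one of Boţ, Sedlmayer and Vuong [7], and it is automatic when $\alpha=0$. It follows from condition (21) of [10], because $2-\theta+\mu\theta\ge\theta(1+\mu)$ for $\theta\le1$. Taking $\alpha=0$, $\theta_n=1$ and $\lambda_0\|K\|^2\le\underline\mu$ gives (MFBSM).

**Theorem 3** *Assume (K1) or (K2). The iterates of Algorithm 1 for (P) satisfy $\lim\|x_n-p\|^2\le|D_p|$.*

*Proof* Put

$$s_n=x_n-x_{n-1},\qquad d_n=w_n-y_n,\qquad e_n=y_n-p,\qquad q_n=(I-\lambda_nH)d_n.$$

The vector $v_n=d_n/\lambda_n-\mathscr B(w_n)+\mathscr B(p)$ belongs to $\mathscr A(y_n)+\mathscr B(p)$, and

$$q_n=\lambda_n(v_n+He_n),\qquad s_{n+1}-\alpha s_n=x_{n+1}-w_n=-\theta_nq_n. \tag{7}$$

The step-sizes are nonincreasing and bounded below by $\min\{\lambda_0,\underline\mu/\|K\|^2\}$. So they have a positive limit, and $\lambda_n/\lambda_{n+1}\to1$. Fix $\mu\in(\bar\mu,1)$ such that (6) still holds with $\mu$ in place of $\bar\mu$. From now on $n$ is large enough that

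$$\|q_n-d_n\|=\lambda_n\|Hd_n\|\le\mu\|d_n\|.$$

In particular, $\|d_n\|\le C(\|s_n\|+\|s_{n+1}\|)$. We also record that

$$\|s_{n+1}-\alpha s_n\|^2\ge(1-\alpha)\|s_{n+1}\|^2-\alpha(1-\alpha)\|s_n\|^2. \tag{8}$$

Let $\Gamma_n=\langle v_n,e_n\rangle+\|Ke_n\|^2$. By Lemma 1 and (1), $\Gamma_n\ge\Psi(y_n)\ge0$.

**Claim 1** *$\sum(\|s_n\|^2+\Gamma_n)<\infty$, and $\lim\|x_n-p\|$ exists.*

*Proof of Claim 1.* This is the argument of [1, 7, 10], keeping the term $\Gamma_n$. We have

$$2\langle q_n,d_n\rangle\ge\|q_n\|^2+(1-\mu^2)\|d_n\|^2\ge\frac2{1+\mu}\|q_n\|^2.$$

Put $\kappa=2/(\bar\theta(1+\mu))-1>0$. Since $w_n-p=d_n+e_n$, relation (7) gives

$$\|x_{n+1}-p\|^2\le\|w_n-p\|^2-2\theta_n\lambda_n\Gamma_n-\kappa\|s_{n+1}-\alpha s_n\|^2.$$

Write $\varphi_n=\|x_n-p\|^2$. Then $\|w_n-p\|^2=(1+\alpha)\varphi_n-\alpha\varphi_{n-1}+\alpha(1+\alpha)\|s_n\|^2$. Define

$$\Xi_n=\varphi_n-\alpha\varphi_{n-1}+\alpha\big(1+\alpha+\kappa(1-\alpha)\big)\|s_n\|^2.$$

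Using (8), we obtain

$$\Xi_{n+1}\le\Xi_n-\big(\kappa(1-\alpha)^2-\alpha(1+\alpha)\big)\|s_{n+1}\|^2-2\theta_n\lambda_n\Gamma_n.$$

The coefficient in parentheses is positive by the choice of $\mu$. Thus $\varphi_n\le\alpha\varphi_{n-1}+C$, so $\{\varphi_n\}$ is bounded and $\{\Xi_n\}$ converges. The summability follows. Since $s_n\to0$, we have $(1-\alpha)\varphi_n=\Xi_n+o(1)$, so $\{\varphi_n\}$ converges.

**Claim 2** *$\Psi(y_n)=O(1/n)$ and $\sum n\|s_{n+1}\|^2<\infty$.*

*Proof of Claim 2.* We use the forward–backward envelope [22]. Define

$$Q_\lambda(w,y)=\lambda\Psi(y)+\tfrac12\langle w-y,(I-\lambda H)(w-y)\rangle.$$

Since $f(y)-\frac12\|K(y-w)\|^2=f(w)+\langle\mathscr B(w),y-w\rangle$, the point $y_n$ minimizes $Q_{\lambda_n}(w_n,\cdot)$. Its value $\psi_n=Q_{\lambda_n}(w_n,y_n)$ satisfies

$$\lambda_n\Psi(y_n)\le\psi_n\le\lambda_n\Gamma_n+\tfrac12\|d_n\|^2.$$

Hence $\sum\psi_n<\infty$ by Claim 1.

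Let $u_n=w_{n+1}-w_n=(1+\alpha)s_{n+1}-\alpha s_n$. From $\psi_{n+1}\le Q_{\lambda_{n+1}}(w_{n+1},y_n)$, $H\succeq0$ and $\Psi\ge0$, we get

$$\psi_{n+1}\le\psi_n+\langle q_n,u_n\rangle+\tfrac12\|u_n\|^2+\tfrac12(\lambda_n-\lambda_{n+1})\|K(u_n+d_n)\|^2. \tag{9}$$

By (7),

$$\langle q_n,u_n\rangle+\tfrac12\|u_n\|^2=\frac{\alpha^2\|s_{n+1}\|^2-\|s_{n+1}-\alpha s_n\|^2-(1-\theta_n)\|u_n\|^2}{2\theta_n}.$$

Use (8) and $\|u_n\|^2\ge(1+\alpha)\|s_{n+1}\|^2-\alpha\|s_n\|^2$. As either $\alpha=0$ or $\theta_n=\bar\theta$, the last expression is at most

$$c_1(\|s_n\|^2-\|s_{n+1}\|^2)-c_2\|s_{n+1}\|^2,\qquad c_1=\frac{\alpha(2-\alpha-\bar\theta)}{2\bar\theta},\quad c_2=\frac{2-\bar\theta-2\alpha}{2\bar\theta}.$$

Condition (6) implies $\alpha/(1-\alpha)<(2-\bar\theta)/\bar\theta$, which says that $c_2>0$.

Since $\lambda_n-\lambda_{n+1}\to0$, the last term of (9) is eventually at most $\frac{c_2}4(\|s_n\|^2+\|s_{n+1}\|^2)$. So the summable sequence $F_n=\psi_n+(c_1+c_2/4)\|s_n\|^2$ satisfies

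$$F_{n+1}\le F_n-\tfrac{c_2}2\|s_{n+1}\|^2$$

for large $n$. Lemma 3 proves the claim.

Finally, set

$$z_n=x_n+\frac\alpha{1-\alpha}s_n,\qquad t_n=\frac{\theta_n\lambda_n}{1-\alpha},\qquad r_n=t_nKe_n.$$

Relation (7) gives (A1). The two claims give (A2), (A3) and (A4) with $\nu=1$. Theorem 2 completes the proof. □

## 5 Forward–Backward Splitting Method and FISTA

Starting from $x_0=x_1\in\mathscr H$, FISTA computes, for $n\ge1$,

$$w_n=x_n+\frac{\tau_n-1}{\tau_{n+1}}(x_n-x_{n-1}),\qquad x_{n+1}=J_{\lambda\mathscr A}(w_n-\lambda\mathscr B(w_n)).$$

The Chambolle–Dossal parameters [9] are $\tau_n=(n+a-1)/a$ with $a>2$. The Beck–Teboulle parameters [5] are $\tau_1=1$ and $\tau_{n+1}=\frac12\big(1+\sqrt{1+4\tau_n^2}\big)$. Both sequences are increasing and satisfy $cn\le\tau_n\le n$ for some $c>0$, as well as $\tau_{n+1}^2-\tau_{n+1}\le\tau_n^2$.

**Theorem 4** *Assume (K1) or (K2). Then $\lim\|x_n-p\|^2\le|D_p|$ for each of the following methods applied to (P):*

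1. *(FBSM) with $0<\lambda<2\|K\|^{-2}$;*
2. *FISTA with $0<\lambda\le\|K\|^{-2}$ and the Chambolle–Dossal parameters;*
3. *FISTA with $0<\lambda\le\|K\|^{-2}$ and the Beck–Teboulle parameters, for the pure box constraint and $Kp=b$.*

*Proof* For (FBSM), set $w_n=x_n$. In all cases, put

$$y_n=x_{n+1},\qquad d_n=w_n-y_n,\qquad a_n=d_n/\lambda-\mathscr B(w_n)\in\mathscr A(y_n),\qquad v_n=a_n+\mathscr B(p).$$

Write $s_n=x_n-x_{n-1}$ and $\Psi_n=\Psi(x_n)$. We consider $n\ge2$, so that $x_n\in\mathscr C$. For $x\in\mathscr C$, define

$$\Delta_n(x)=\tfrac12\|K(w_n-x)\|^2+g(x)-g(y_n)-\langle a_n,x-y_n\rangle\ge0.$$

Expanding the quadratic $f$ at $w_n$ gives the identity

$$\Psi_{n+1}+\Delta_n(x)=\Psi(x)+\frac{\|w_n-x\|^2-\|x_{n+1}-x\|^2-\langle d_n,(I-\lambda H)d_n\rangle}{2\lambda}. \tag{10}$$

Moreover, (1) gives

$$\langle v_n,y_n-p\rangle\le\Delta_n(p)+\Psi_{n+1}. \tag{11}$$

*Case 1.* Taking $x=x_n$ in (10) yields

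$$\Psi_{n+1}\le\Psi_n-\big(1/\lambda-\|K\|^2/2\big)\|s_{n+1}\|^2.$$

Thus $\sum\|s_n\|^2<\infty$. Taking $x=p$ then shows that $\sum(\Psi_{n+1}+\Delta_n(p))<\infty$ and that $\lim\|x_n-p\|$ exists. By Lemma 3, $\Psi_n=O(1/n)$ and $\sum n\|s_{n+1}\|^2<\infty$. In view of (11), Theorem 2 applies with

$$z_n=x_n,\qquad t_n=\lambda,\qquad r_n=\lambda K(x_n-p),\qquad\nu=1.$$

*Cases 2 and 3.* We follow the energy estimates of [2, 5, 9], keeping the term $\Delta_n(p)$. Now $I-\lambda H\succeq0$. Set

$$z_n=x_n+(\tau_n-1)s_n,\qquad\mathscr E_n=\tau_n^2\Psi_n+\frac1{2\lambda}\|z_n-p\|^2.$$

Add (10) at $x=x_n$ and at $x=p$, with weights $\tau_{n+1}^2-\tau_{n+1}$ and $\tau_{n+1}$. This gives

$$\mathscr E_{n+1}+\tau_{n+1}\Delta_n(p)+(\tau_n^2-\tau_{n+1}^2+\tau_{n+1})\Psi_n\le\mathscr E_n.$$

So $\{\mathscr E_n\}$ converges and $\sum n\Delta_n(p)<\infty$.

We claim that $\sum n\Psi_n<\infty$. In Case 2, the coefficient of $\Psi_n$ above is at least $(a-2)n/a^2$, which proves the claim. In Case 3, $\Psi_n=\frac12\|K(x_n-p)\|^2$, and $x_n$ is a convex combination of $w_n$ and $x_{n-1}$ with weight at most $\frac12$ on $x_{n-1}$. Hence $\Psi_n\le\Delta_n(p)+\frac12\Psi_{n-1}$ for $n\ge3$. Multiplying by $n\le\frac32(n-1)$ and summing proves the claim.

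Next, let $F_n=\tau_n^2\big(\Psi_n+\|s_n\|^2/(2\lambda)\big)$. Multiply (10) at $x=x_n$ by $\tau_{n+1}^2$, and use $(\tau_n-1)^2\le\tau_n^2-\tau_n$. We get

$$F_{n+1}\le F_n+\tau_{n+1}\Psi_n-\frac{\tau_n}{2\lambda}\|s_n\|^2.$$

Thus $\{F_n\}$ converges and $\sum n\|s_n\|^2<\infty$. Then $\sum F_n/n<\infty$, so $F_n\to0$. It follows that $n^2\Psi_n\to0$ and $z_n-x_n\to0$. Since $\{\mathscr E_n\}$ converges, $\lim\|x_n-p\|$ exists.

Finally, $z_{n+1}-z_n=-\tau_{n+1}d_n$. This is (A1) with $t_n=\lambda\tau_{n+1}$ and $r_n=t_nK(w_n-p)$. The sequence $\{r_n\}$ is bounded, because $\|K(x_n-p)\|=O(1/n)$. In view of (11), Theorem 2 applies with $\nu=2$. □

Theorems 3 and 4 together prove the Main Theorem.

## 6 Image Deblurring with Noisy Data

We now show that the projected Landweber method with early stopping recovers the image in norm as the noise and the pixel size tend to zero. Given Theorem 4, the argument is the standard one of [16].

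Consider the pure box constraint, and let $p\in\mathscr C$ be the true image. Let $\Pi_i$ denote averaging over the cells of a finite partition of $\Omega$, where the largest cell diameter tends to $0$ as $i\to\infty$. Suppose that the data $b_i$ satisfy

$$\|b_i-K\Pi_ip\|\le\eta_i,\qquad0<\eta_i\to0.$$

Fix $x_0\in\mathscr H$, $0<\lambda\le\|K\|^{-2}$ and $\beta>2$. With $P_{\mathscr C}$ denoting pointwise clipping to $[0,1]$, define

$$x_0^i=\Pi_ix_0,\qquad x_{n+1}^i=P_{\mathscr C}\big(x_n^i-\lambda\Pi_iK^*(Kx_n^i-b_i)\big).$$

Let $n(i)$ be the first index with $\|Kx_n^i-b_i\|\le\beta\eta_i$.

**Corollary 1** *Assume (K1) or (K2), and let $p$ be continuous almost everywhere. Then $n(i)<\infty$ for every $i$, and $\|x_{n(i)}^i-p\|\to0$.*

*Proof* Put $p_i=\Pi_ip\in\mathscr C$ and $R_n=\|Kx_n^i-b_i\|$. The iterates are constant on cells and $P_{\mathscr C}$ is nonexpansive. Hence

$$\|x_{n+1}^i-p_i\|^2\le\|x_n^i-p_i\|^2-\lambda R_n(R_n-2\eta_i).$$

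So $n(i)$ is finite, and the error decreases up to that index.

For fixed $n$, $x_n^i$ converges as $i\to\infty$ to the iterate $x_n$ of (FBSM) with data $Kp$. It suffices to consider subsequences along which $n(i)$ is constant or tends to infinity. If $n(i)=n$ is constant, then $Kx_n=Kp$, so $x_n=p$. If $n(i)\to\infty$, then

$$\limsup_i\|x_{n(i)}^i-p_i\|\le\|x_n-p\|\qquad\text{for every }n.$$

The right-hand side tends to zero by Theorem 4. Since $p_i\to p$, the proof is complete. □

*Remark 1* Take a Gaussian blur and the pure box constraint. If $Kp\ne b$, then $\mathscr B(p)$ is the restriction of a nonzero real-analytic function. It vanishes almost everywhere on $\{0<p<1\}$, so this set is null and $|D_p|=0$. Hence, for this blur, the methods in parts 1 and 2 of the Main Theorem and FISTA with the Chambolle–Dossal parameters converge in norm for all data, except possibly the exact blurs of images with $|D_p|>0$.

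*Remark 2* The proof uses both bounds on the grey values, so nonnegativity alone is not covered. Truncated or periodized convolutions are not covered either, and no rate of convergence is claimed. We do not decide whether the term $|D_p|$ can be removed from the Main Theorem.
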